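\documentclass[11pt]{article}
\usepackage{times}
\usepackage{bm}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\cum}{\mathrm{cum}}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\hp}{\widehat{\phi}}

\begin{document}
\title{A short proof of the asymptotic normality of a cross-spectrum
estimator under a shrinking sampling interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The spectrum of a non-bandlimited stationary process can be
estimated consistently from uniformly spaced samples, provided that
the spacing decreases as the sample grows. Srivastava and Sengupta
showed that the smoothed periodogram is asymptotically normal in this
regime. Like the classical proofs in discrete time, theirs rests on
an analysis of indecomposable partitions. We give a short,
self-contained proof which needs no such analysis. The joint
characteristic function of a quadratic form and of its variables
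satisfies a second order differential equation. This yields a
recursion for cumulants, and one induction bounds them all. The proof
covers the multivariate, non-Gaussian case and the whole range of
bandwidths and sampling rates of the original theorem. A sign in the
limiting covariance matrix is corrected along the way.

{\it Keywords:} Cross-spectrum, smoothed periodogram, shrinking
asymptotics, quadratic form, cumulant recursion.

\section{Introduction}
A continuous time stationary process is usually observed on a uniform
grid. If its spectrum is not compactly supported, aliasing causes a
bias that persists for as long as the grid is kept fixed. Srivastava
and Sengupta (2010a) showed that the smoothed periodogram becomes
consistent when the sampling rate grows suitably with the sample
size. Srivastava and Sengupta (2010b), referred to below as SS, then
proved that the estimated spectra and cross-spectra are jointly
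asymptotically normal. The purpose of this paper is to simplify the
proof of that result.

The main difficulty is to bound the cumulants of the estimator, which
is a quadratic form in the data. The established method (Brillinger
and Rosenblatt, 1967; Brillinger, 2001) expands the $L$th cumulant
over the indecomposable partitions of an $L\times2$ table, by the
formula of Leonov and Shiryaev (1959), and then finds the number of
free summation indices for each partition. SS take this route, and
the same expansion is used in recent work (e.g., Tang et al., 2026).
Other proofs in discrete time rely on strong mixing (Rosenblatt,
1984) or on a causal representation (Liu and Wu, 2010), neither of
which is assumed here. Kartsioukas et al.\ (2023) allow a shrinking
grid and function-valued data, but their central limit theorem is for
Gaussian processes.

We replace the expansion by an induction. The idea of bounding
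cumulants through a differential equation for their generating
function comes from mathematical physics (Polchinski, 1984; Brydges
and Kennedy, 1987); see Duch (2025) for its use in stochastic partial
differential equations. The norm that we carry through the induction
is the clustering norm used, for instance, by Lukkarinen et al.\
(2016). Our contribution is the observation that, once the samples are
properly scaled, this induction closes in a few lines and gives the
order of magnitude required for spectrum estimation. We are not aware
of an earlier use of the argument for this purpose.

Let ${\bf X}(t)=(X_1(t),\ldots,X_r(t))$, $t\in\mathbb R$, be a real,
zero mean, mean square continuous stationary process. Write
$$C_{a_1a_2}(\tau)=E[X_{a_1}(t+\tau)X_{a_2}(t)],\qquad
\phi_{a_1a_2}(\lambda)=\frac1{2\pi}\int_{-\infty}^{\infty}
C_{a_1a_2}(\tau)e^{-i\tau\lambda}d\tau .$$
Given a kernel $K$, a bandwidth $b_n>0$ and a sampling rate
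$\rho_n>0$, the estimator is
\begin{equation}\label{est}
\hp_{a_1a_2}(\lambda)=\frac1{2\pi n\rho_n}\sum_{s,t=1}^n K(b_n(s-t))
X_{a_1}\Big(\frac s{\rho_n}\Big)X_{a_2}\Big(\frac t{\rho_n}\Big)
e^{-i(s-t)\lambda/\rho_n}
\end{equation}
for $|\lambda|\le\pi\rho_n$, and zero otherwise. A star denotes
complex conjugation. Note that
$\hp^{\,*}_{a_1a_2}(\lambda)=\hp_{a_1a_2}(-\lambda)$, and likewise for
$\phi_{a_1a_2}$. Joint cumulants are linear in every argument, so that
$\cum(U,V)=E[UV]-E[U]E[V]$ also for complex variables.

Section~2 treats the first two moments of the estimator. Section~3
contains the cumulant bound and the main results, Theorems~4 and~6.
Assumptions and theorems carry the numbers of their counterparts in
SS. Section~4 compares the two proofs. The proofs themselves are
collected in the appendix, and they use no result of the two papers of
Srivastava and Sengupta.

\section{Consistency}
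By an {\it envelope} we mean a bounded, non-negative, even and
integrable function on $\mathbb R$ which is non-increasing on
$[0,\infty)$.

\bigskip
{\sc Assumption 1.} Every $|C_{a_1a_2}|$ is bounded by an envelope.

\bigskip
{\sc Assumption 2.} The kernel $K$ is continuous and even, $K(0)=1$,
and $|K|$ is bounded by an envelope.

\bigskip
{\sc Assumption 3.} $nb_n\to\infty$.

\bigskip
{\sc Assumption 4.} $\rho_n\to\infty$ and $\rho_nb_n\to0$.
\bigskip

SS describe the bound on $K$ as having a unique maximum at~0. We take
this to mean that it is unimodal, which is how their dominated
convergence arguments use it. The example at the end of the appendix
shows that the main results would be false if only a unique global
maximum were required.

\bigskip{\sc Theorem 1.} {\em Under Assumptions 1--4,
$E[\hp_{a_1a_2}(\lambda)]\to\phi_{a_1a_2}(\lambda)$ uniformly on
bounded sets of frequencies.}
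\bigskip

For $k\ge3$, we say that ${\bf X}$ satisfies the {\it cumulant
condition of order} $k$ if its $k$th moments are finite and, for all
$a_1,\ldots,a_k$, there are envelopes $g_1,\ldots,g_{k-1}$ with
\begin{equation}\label{cc}
|\cum(X_{a_1}(t_1),\ldots,X_{a_k}(t_k))|\le\prod_{j=1}^{k-1}g_j(t_j-t_k)
\quad\mbox{for all }t_1,\ldots,t_k.
\end{equation}

\bigskip
{\sc Assumption 5.} The cumulant condition of order 4 holds.

\bigskip{\sc Theorem 2.} {\em Suppose that Assumptions 1--5 hold. Let
$U=\hp_{a_1a_2}(\lambda)$ and $V=\hp_{a_3a_4}(\mu)$, where $\lambda$
and $\mu$ are fixed. Put $\delta_\pm=1$ if $\lambda=\pm\mu$ and
$\delta_\pm=0$ otherwise, and
$$B=\frac12\int_{-\infty}^\infty K^2(x)dx,\quad
P=\phi_{a_1a_3}(\lambda)\phi^*_{a_2a_4}(\lambda),\quad
R=\phi_{a_1a_4}(\lambda)\phi^*_{a_2a_3}(\lambda).$$
Then
\begin{equation}\label{cov}
nb_n\,\cum(U,V)\to2B(\delta_-P+\delta_+R).
\end{equation}
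Consequently, $nb_n$ times the cross-covariance matrix of
$(Re\,U,Im\,U)$ with $(Re\,V,Im\,V)$ tends to the real $2\times2$
matrix $(\sigma_{jk})$ determined by
\begin{equation}\label{sigma}
\begin{split}
\sigma_{11}+i\sigma_{21}&=B(\delta_++\delta_-)(P+R),\\
\sigma_{22}-i\sigma_{12}&=B(\delta_+-\delta_-)(P-R).
\end{split}
\end{equation}}

Theorems 1 and 2 imply mean square consistency. The limit (\ref{cov})
has the form familiar from discrete time (see, e.g., Panaretos and
Tavakoli, 2013, Proposition~3.4). The entries $\sigma_{11}$ and
$\sigma_{22}$ agree with those of SS. The entries $\sigma_{12}$ and
$\sigma_{21}$ are printed there with the opposite sign, which
corresponds to the pairs $(Re,-Im)$. For example, when $\lambda\ne0$,
the scaled covariance of $Im\,\hp_{12}(\lambda)$ and
$\hp_{11}(\lambda)$ tends to
$+2B\phi_{11}(\lambda)\,Im\,\phi_{12}(\lambda)$. The confidence
intervals of SS involve variances only, and are not affected.

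\section{Asymptotic Normality}
The higher cumulants are controlled by a statement about arbitrary
quadratic forms, in which stationarity and frequencies play no part.

\bigskip{\sc Theorem 3.} {\em Let $Y_\alpha$, $\alpha\in S$, be
finitely many real random variables with zero mean and finite moments
of all orders. Let $Q=\sum_{\alpha,\beta}A_{\alpha\beta}Y_\alpha
Y_\beta$, where $A$ is real and symmetric. Suppose that, for some
$b>0$ and constants $c_1,c_2,\ldots,$
\begin{equation}\label{hypA}
\max_{\alpha,\beta}|A_{\alpha\beta}|\le c_1,\qquad
\max_\alpha\sum_\beta|A_{\alpha\beta}|\le c_1/b,
\end{equation}
\begin{equation}\label{hypY}
\max_{\alpha_1}\sum_{\alpha_2,\ldots,\alpha_k}
|\cum(Y_{\alpha_1},\ldots,Y_{\alpha_k})|\le c_kb\quad\mbox{for all }k\ge2.
\end{equation}
Then, for every $L\ge1$, the $L$th cumulant of $Q$ is $O(|S|b)$. The
implied constant depends only on $L$ and the sequence $(c_k)$.}
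\bigskip

We apply this to the samples multiplied by $\sqrt{b_n/\rho_n}$, for
which the next assumption provides (\ref{hypY}).

\bigskip
{\sc Assumption 5A.} The cumulant condition of order $k$ holds for
every $k\ge3$.
\bigskip

Fix indices $a_1,\ldots,a_{2J}\in\{1,\ldots,r\}$ and real frequencies
$\lambda_1,\ldots,\lambda_J$. Let $\widehat{\bf v}_n\in\mathbb R^{2J}$
list the real and imaginary parts of
$\hp_{a_{2j-1}a_{2j}}(\lambda_j)$, $j=1,\ldots,J$, and let ${\bf v}$
list those of $\phi_{a_{2j-1}a_{2j}}(\lambda_j)$. Let $\Sigma$ be the
matrix whose $2\times2$ blocks are given by (\ref{sigma}). It may be
singular.

\bigskip{\sc Theorem 4.} {\em Under Assumptions 1--4 and 5A,
$$\sqrt{nb_n}\,\big(\widehat{\bf v}_n-E[\widehat{\bf v}_n]\big)
\stackrel D\rightarrow N_{2J}(0,\Sigma).$$}

To centre the estimator at ${\bf v}$, we need a rate for the bias.

\bigskip
{\sc Assumption 1A.} For some $q\ge1$, every function
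$|t|^q|C_{a_1a_2}(t)|$ is bounded by an envelope.

\bigskip
{\sc Assumption 1B.} For some $p>1$, every $\phi_{a_1a_2}(\lambda)$ is
$O(|\lambda|^{-p})$ as $|\lambda|\to\infty$.

\bigskip
{\sc Assumption 2A.} With the same $q$, $1-K(x)=O(|x|^q)$ as $x\to0$.

\bigskip{\sc Theorem 5.} {\em Under Assumptions 1--4, 1A, 1B and 2A,
uniformly in $|\lambda|\le\pi\rho_n$,
$$E[\hp_{a_1a_2}(\lambda)]-\phi_{a_1a_2}(\lambda)
=O\Big((\rho_nb_n)^q+\frac{\rho_n}n+\rho_n^{-p}\Big).$$}

The last assumption makes this bias negligible.

\bigskip
{\sc Assumption 4A.} $\sqrt{nb_n}\,(\rho_nb_n)^q\to0$ and
$\sqrt{nb_n}\,\rho_n^{-p}\to0$.

\bigskip{\sc Theorem 6.} {\em Under Assumptions 1--3, 1A, 1B, 2A, 4A
and 5A,
$$\sqrt{nb_n}\,\big(\widehat{\bf v}_n-{\bf v}\big)
\stackrel D\rightarrow N_{2J}(0,\Sigma).$$}

The assumptions of SS imply ours. They also ask for strict
stationarity, continuous envelopes in (\ref{cc}), $q>1$, and the
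existence of limits of $|\lambda^p\phi_{a_1a_2}(\lambda)|$ and
$(1-K(x))/|x|^q$. None of these is needed.

\section{Comparison with the earlier proof}
The essential change is Theorem~3. The usual proof opens all $L$
copies of the quadratic form at once. It therefore needs the
Leonov--Shiryaev theorem, a rank or connectivity lemma for
indecomposable partitions, a change of variables adapted to each
partition, and a count of the powers of $b_n$ and $\rho_n$ that
result. We open one copy at a time. All mixed cumulants of $Q$ and the
$Y_\alpha$ then obey the same bound $O(b)$, and the four steps reduce
to the Leibniz rule and the identity $b\cdot b^{-1}\cdot b=b$. The
recursion (\ref{rec}) that we use is the simplest case of the
Leonov--Shiryaev formula, that of a single product of two factors, and
we derive it directly.

For the first two moments we keep the classical tools, as SS do:
dominated convergence for step functions, the Riemann--Lebesgue lemma
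and the aliasing formula (see also Parzen, 1957, and Srivastava and
Sengupta, 2010a). Working with the complex quantity (\ref{cov}) leaves
one limit to compute, in place of four real covariances with eight
exponential terms each, and it treats all pairs of frequencies
together. SS also state local uniformity in Theorem~2 and leading
constants in Theorem~5. These refinements do not enter Theorems~4
and~6, and we do not reprove them.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $b=b_n$, $\rho=\rho_n$ and $x_+=\max(x,0)$. We take $n$ so
large that $b\le1\le\rho$ and the frequencies considered lie in
$[-\pi\rho,\pi\rho]$. If $g$ is an envelope and $0<h\le1$, then
\begin{equation}\label{env}
g(h\lfloor x/h\rfloor)\le g((|x|-1)_+),\qquad
h\sum_{j\in\mathbb Z}g(hj)\le2g(0)+\int_{-\infty}^\infty g(x)dx.
\end{equation}
The first inequality holds by monotonicity, and the second is its
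integral over $x$. The functions $C_{a_1a_2}$ are continuous, by mean
square continuity. Assumptions 3 and 4 give $\rho/n=\rho b/(nb)\to0$.

\medskip{\sc Proof of Theorem 1.} Dropping the subscripts $a_1a_2$, we
have
\begin{equation}\label{mean}
E[\hp(\lambda)]=\frac1{2\pi\rho}\sum_{u\in\mathbb Z}
\Big(1-\frac{|u|}n\Big)_+K(bu)\,C\Big(\frac u\rho\Big)e^{-iu\lambda/\rho}.
\end{equation}
Setting $u=\lfloor\rho y\rfloor$ turns $\rho^{-1}\sum_u$ into $\int
dy$. For each $y$, the integrand tends to $C(y)e^{-iy\lambda}$
uniformly in bounded $\lambda$. By (\ref{env}), the dominated
convergence theorem applies.\hfill$\Box$

\medskip{\sc Proof of Theorem 2.} For variables with zero mean, the
definition of the fourth cumulant gives
\begin{align*}
\cum(Z_1Z_2,Z_3Z_4)={}&E[Z_1Z_3]E[Z_2Z_4]+E[Z_1Z_4]E[Z_2Z_3]\\
&+\cum(Z_1,Z_2,Z_3,Z_4).
\end{align*}
Accordingly $nb\,\cum(U,V)=T_1+T_2+T_3$, where
\begin{align*}
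T_1=\frac b{4\pi^2n\rho^2}\sum_{s,t,s',t'=1}^n&K(b(s-t))K(b(s'-t'))\,
e^{-i\{(s-t)\lambda+(s'-t')\mu\}/\rho}\\
&\times C_{a_1a_3}\Big(\frac{s-s'}\rho\Big)C_{a_2a_4}\Big(\frac{t-t'}\rho\Big).
\end{align*}
Interchanging $s'$ and $t'$ shows that $T_2$ is $T_1$ with
$(a_3,a_4,\mu)$ replaced by $(a_4,a_3,-\mu)$. By (\ref{cc}) and
(\ref{env}), the absolute values of the fourth cumulants in $T_3$ sum
to $O(n\rho^3)$, so that $T_3=O(\rho b)\to0$. Thus (\ref{cov}) will
follow from $T_1\to2B\delta_-P$.

Put $j=s-t$, $u=s-s'$ and $v=t-t'$, so that $s'-t'=j-u+v$. For given
integers $j,u,v$, let $nw$ be the number of $s$ for which $s,t,s',t'$
all lie in $\{1,\ldots,n\}$. Then $0\le w\le1$ and
$1-w\le(|j|+|u|+|v|)/n$. Setting $j=\lfloor x/b\rfloor$,
$u=\lfloor\rho y\rfloor$ and $v=\lfloor\rho z\rfloor$ turns
$b\rho^{-2}\sum_{j,u,v}$ into an integral:
$$T_1=\frac1{4\pi^2}\int_{\mathbb R^3}f_n(x,y,z)\,
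e^{-i(\lambda+\mu)x/(\rho b)}\,dx\,dy\,dz,$$
where
$$f_n=wK(bj)K(b(j-u+v))\,C_{a_1a_3}\Big(\frac u\rho\Big)
C_{a_2a_4}\Big(\frac v\rho\Big)
e^{i\{\mu(u-v)+(\lambda+\mu)(x/b-j)\}/\rho}.$$
By Assumptions 3 and 4, $f_n$ tends pointwise to
$K^2(x)C_{a_1a_3}(y)C_{a_2a_4}(z)e^{i\mu(y-z)}$. Applying (\ref{env})
to $K(bj)$ and to the two covariances gives an integrable majorant, so
the convergence also holds in $L^1(\mathbb R^3)$. Hence
$$T_1=\phi_{a_1a_3}(-\mu)\phi_{a_2a_4}(\mu)
\int_{-\infty}^\infty K^2(x)e^{-i(\lambda+\mu)x/(\rho b)}dx+o(1).$$
If $\lambda=-\mu$, this is $2BP+o(1)$. Otherwise it tends to zero by
the Riemann--Lebesgue lemma, since $\rho b\to0$. This proves
(\ref{cov}).

Replacing $\mu$ by $-\mu$ gives
$nb\,\cum(U,V^*)\to2B(\delta_+P+\delta_-R)$. Half the sum and half the
difference of this limit and (\ref{cov}) are the two lines of
(\ref{sigma}).\hfill$\Box$

\medskip{\sc Proof of Theorem 3.} For
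$\ba=(\alpha_1,\ldots,\alpha_k)$, possibly empty, let
$$\kappa_\ell(\ba)=\cum(\underbrace{Q,\ldots,Q}_{\ell},
Y_{\alpha_1},\ldots,Y_{\alpha_k}).$$
The characteristic function $\psi(\theta,{\bf x})=E\exp\{i(\theta
Q+\sum_\alpha x_\alpha Y_\alpha)\}$ is smooth, because all moments are
finite. So is $F=\log\psi$ near the origin. With
$D=-i\,\partial/\partial\theta$ and $D_\alpha=-i\,\partial/\partial
x_\alpha$, the definition of cumulants reads
$\kappa_\ell(\ba)=D^\ell D_{\alpha_1}\cdots D_{\alpha_k}F(0)$.
Differentiating under the expectation gives
$D\psi=\sum_{\beta,\gamma}A_{\beta\gamma}D_\beta D_\gamma\psi$, that is,
$$DF=\sum_{\beta,\gamma}A_{\beta\gamma}
\big(D_\beta D_\gamma F+D_\beta F\cdot D_\gamma F\big).$$
Apply $D^\ell D_{\alpha_1}\cdots D_{\alpha_k}$ at the origin. By the
Leibniz rule,
\begin{equation}\label{rec}
\begin{split}
\kappa_{\ell+1}(\ba)={}&\sum_{\beta,\gamma}A_{\beta\gamma}\,\kappa_\ell(\ba,\beta,\gamma)\\
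&+\sum_{m=0}^\ell\binom\ell m\sum_{I\subseteq\{1,\ldots,k\}}\,
\sum_{\beta,\gamma}\kappa_m(\ba_I,\beta)\,A_{\beta\gamma}\,
\kappa_{\ell-m}(\ba_{I^c},\gamma),
\end{split}
\end{equation}
where $\ba_I=(\alpha_j)_{j\in I}$. We claim that, for all $\ell\ge0$
and $k\ge1$,
\begin{equation}\label{claim}
\|\kappa_\ell\|_k:=\max_{\alpha_1}\sum_{\alpha_2,\ldots,\alpha_k}
|\kappa_\ell(\alpha_1,\ldots,\alpha_k)|=O(b),
\end{equation}
with a constant depending only on $\ell$, $k$ and $c_1,c_2,\ldots$\,.
Since cumulants are symmetric, it does not matter which argument is
held fixed in this norm.

We use induction on $\ell$, for all $k$ simultaneously. For $\ell=0$,
the claim is (\ref{hypY}) if $k\ge2$, and it follows from
$E[Y_\alpha]=0$ if $k=1$. Assume it up to $\ell$. In (\ref{rec}), take
absolute values, fix $\alpha_1$ and sum over
$\alpha_2,\ldots,\alpha_k$. The first term contributes at most
$c_1\|\kappa_\ell\|_{k+2}=O(b)$. In the term indexed by $(m,I)$ we may
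suppose that $1\in I$, by the symmetry of $A$. Sum first over
$\ba_{I^c}$, then over $\gamma$, and last over $\beta$ and
$\ba_{I\setminus\{1\}}$. This gives at most
$$\|\kappa_m\|_{|I|+1}\cdot\frac{c_1}b\cdot\|\kappa_{\ell-m}\|_{k-|I|+1}
=O(b\cdot b^{-1}\cdot b)=O(b),$$
and (\ref{claim}) is proved.

Finally, take $k=0$ and $\ell=L-1$ in (\ref{rec}). The left side is
the $L$th cumulant of $Q$. For each fixed $\beta$, the terms on the
right add up, in absolute value, to at most
$$c_1\|\kappa_\ell\|_2+\sum_{m=0}^\ell\binom\ell m
\|\kappa_m\|_1\,\frac{c_1}b\,\|\kappa_{\ell-m}\|_1=O(b).$$
There are $|S|$ values of $\beta$.\hfill$\Box$

\medskip{\sc Proof of Theorem 4.} Let
$S=\{1,\ldots,r\}\times\{1,\ldots,n\}$ and
$$Y_{(a,t)}=\sqrt{b/\rho}\;X_a(t/\rho).$$
By (\ref{env}), with Assumption~1 for $k=2$ and Assumption~5A for
$k\ge3$, the left side of (\ref{hypY}) is
$$O\big((b/\rho)^{k/2}\rho^{k-1}\big)=O\big(b\,(\rho b)^{k/2-1}\big)=O(b).$$
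Fix ${\bm\xi}\in\mathbb R^{2J}$. By (\ref{est}),
$Q=nb\,{\bm\xi}^T\widehat{\bf v}_n$ is a real quadratic form in the
$Y_\alpha$. Its symmetric matrix satisfies $|A_{(a,s),(a',t)}|\le
c\,|K(b(s-t))|$, where $c$ depends only on ${\bm\xi}$. So (\ref{hypA})
follows from Assumption~2 and (\ref{env}). All these constants are
independent of $n$, and by Theorem~3 every cumulant of $Q$ is $O(nb)$.

Now consider
$$Z_n=\sqrt{nb}\;{\bm\xi}^T\big(\widehat{\bf v}_n-E[\widehat{\bf v}_n]\big)
=(Q-E[Q])/\sqrt{nb}.$$
Its mean is zero, and its variance tends to
${\bm\xi}^T\Sigma{\bm\xi}$ by Theorem~2. For $L\ge3$, its $L$th
cumulant is $O((nb)^{1-L/2})$, which tends to zero. Hence all its
moments converge to those of $N(0,{\bm\xi}^T\Sigma{\bm\xi})$.
Convergence of all moments to those of a normal law, possibly
degenerate, implies weak convergence to that law (Billingsley, 1995,
Theorem~30.2). Since ${\bm\xi}$ is arbitrary, the Cram\'er--Wold
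device gives the result.\hfill$\Box$

\medskip{\sc Proof of Theorem 5.} We again drop the subscripts. The
aliasing formula is
\begin{equation}\label{alias}
\frac1{2\pi\rho}\sum_{u\in\mathbb Z}C\Big(\frac u\rho\Big)e^{-iu\lambda/\rho}
=\sum_{l\in\mathbb Z}\phi(\lambda+2\pi l\rho).
\end{equation}
Indeed, the right side is continuous and periodic by Assumption~1B. By
Fourier inversion, its Fourier series is the left side, which
converges absolutely by (\ref{env}).

For $|\lambda|\le\pi\rho$ and $l\ne0$ we have $|\lambda+2\pi
l\rho|\ge\pi|l|\rho$. So the right side of (\ref{alias}) is
$\phi(\lambda)+O(\rho^{-p})$. Since $K$ is bounded, Assumption~2A
gives a constant $c$ such that, for all $u$,
$$\Big|1-\Big(1-\frac{|u|}n\Big)_+K(bu)\Big|
\le c\,(\rho b)^q\Big|\frac u\rho\Big|^q+c\,\frac\rho n\Big|\frac u\rho\Big|.$$
Both $|t|^q|C(t)|$ and $|t||C(t)|\le(1+|t|^q)|C(t)|$ are bounded by
envelopes. By (\ref{env}), the left side of (\ref{alias}) therefore
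differs from (\ref{mean}) by $O((\rho b)^q+\rho/n)$.\hfill$\Box$

\medskip{\sc Proof of Theorem 6.} Assumptions 3 and 4A imply
Assumption~4, so Theorems 4 and 5 apply. Moreover,
$\sqrt{nb}\,\rho/n=\rho b/\sqrt{nb}\to0$. Theorem~5 and Assumption~4A
then give $\sqrt{nb}\,(E[\widehat{\bf v}_n]-{\bf v})\to0$, and the
result follows from Theorem~4.\hfill$\Box$

\medskip{\sc An example concerning Assumption 2.} This example is not
used in the proofs. Let $r=1$, let $X_1$ be Gaussian with covariance
$e^{-|t|}$, and take $p=q=2$, $b_n=n^{-1/2}$ and $\rho_n=n^{1/4}$. The
points $b_nj$ with $n\ge64$ and $n/4\le|j|\le n$ form a locally finite
set outside $(-2,2)$. Form an even kernel $K$ by adding to $(1-x^2)_+$
narrow disjoint triangular spikes of height $1/2$ at these points,
with finite total area. Then $K$ is itself a non-negative integrable
function with a unique global maximum at~0, and all the other
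assumptions hold.

At $\lambda=\mu=0$, the variance of $\sqrt{nb}\,\hp_{11}(0)$ is
$2T_1$, and all the terms of $T_1$ are non-negative. Those with
$s,s'>2n/3$ and $t,t'\le n/3$ contribute at least a constant times
$b(n\rho^2)^{-1}(n\rho)^2=nb$, so the variance diverges. The fourth
moment of a centred Gaussian quadratic form is at most 15 times its
squared variance. By the Paley--Zygmund inequality, the sequence in
Theorem~4 is therefore not tight. Nor is the sequence in Theorem~6,
since the proof of Theorem~5 needs only that $K$ is bounded and
satisfies Assumption~2A.

\section*{References}
\begin{description}
\item {\sc Billingsley, P.} (1995). {\it Probability and Measure},
3rd ed. New York: Wiley.

\item {\sc Brillinger, D.~R.} (2001). {\it Time Series: Data Analysis
and Theory}. Philadelphia: SIAM.

\item {\sc Brillinger, D.~R.} and {\sc Rosenblatt, M.} (1967).
Asymptotic theory of estimates of $k$th order spectra. In {\it
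Spectral Analysis of Time Series} (B. Harris, ed.), 153--188. New
York: Wiley.

\item {\sc Brydges, D.~C.} and {\sc Kennedy, T.} (1987). Mayer
expansions and the Hamilton--Jacobi equation. {\it J. Statist. Phys.}
48, 19--49.

\item {\sc Duch, P.} (2025). Lecture notes on the flow equation
approach to singular stochastic PDEs. arXiv:2511.07120.

\item {\sc Kartsioukas, R., Stoev, S.} and {\sc Hsing, T.} (2023).
Spectral density estimation of function-valued spatial processes.
arXiv:2302.02247.

\item {\sc Leonov, V.~P.} and {\sc Shiryaev, A.~N.} (1959). On a
method of calculation of semi-invariants. {\it Theory Probab. Appl.}
4, 319--329.

\item {\sc Liu, W.} and {\sc Wu, W.~B.} (2010). Asymptotics of
spectral density estimates. {\it Econometric Theory} 26, 1218--1245.

\item {\sc Lukkarinen, J., Marcozzi, M.} and {\sc Nota, A.} (2016).
Summability of joint cumulants of nonindependent lattice fields.
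arXiv:1601.08163.

\item {\sc Panaretos, V.~M.} and {\sc Tavakoli, S.} (2013). Fourier
analysis of stationary time series in function space. {\it Ann.
Statist.} 41, 568--603.

\item {\sc Parzen, E.} (1957). On consistent estimates of the spectrum
of a stationary time series. {\it Ann. Math. Statist.} 28, 329--348.

\item {\sc Polchinski, J.} (1984). Renormalization and effective
Lagrangians. {\it Nuclear Phys. B} 231, 269--295.

\item {\sc Rosenblatt, M.} (1984). Asymptotic normality, strong mixing
and spectral density estimates. {\it Ann. Probab.} 12, 1167--1180.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010a). Consistent
estimation of non-bandlimited spectral density from uniformly spaced
samples. {\it IEEE Trans. Inf. Theory}; arXiv:0906.5045.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010b). Asymptotic
distribution of a consistent cross-spectrum estimator based on
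uniformly spaced samples of a non-bandlimited process.
arXiv:1006.1575.

\item {\sc Tang, Y., Kresin, C., Baeumer, B.} and {\sc Wang, T.}
(2026). Spectral analysis of multivariate stationary Hawkes processes.
arXiv:2604.10376.
\end{description}

\end{document}
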